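# When Does Grouping the Responses Hurt? Sharp Univariate Design Conditions for the Multivariate Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** The multivariate sparse group lasso of Li, Nan, and Zhu (2015) penalizes the blocks in which predictor groups meet response groups. All responses share one design matrix, so we ask whether a design that is adequate for a single response is adequate for the joint fit. It need not be, and we find the exact margin required. For any number of responses and any overlap among the groups, the null space constant of the joint problem is within a factor $1+(\pi/2)^{1/2}$ of the larger null space constant of two univariate sparse group lassos. Without the lasso term the factor is $(\pi/2)^{1/2}$. Both constants are best possible. For an arbitrary group structure with $q$ responses, the best factor is $q^{1/2}$. We deduce oracle inequalities from univariate assumptions alone. We also give a correctly grouped model in which separate group lassos have prediction error $O(\log n/n)$, while every tuning of the joint method has error at least of order $n^{-1/2}$.

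**Key words:** Grothendieck inequality; High-dimensional data; Multivariate regression; Null space property; Oracle inequalities; Overlapping groups.

## 1. Introduction

Genomic studies often regress many traits on one panel of markers, with the markers grouped into genes and the traits into pathways. One may fit each trait by the group lasso (Yuan and Lin, 2006) or the sparse group lasso (Simon et al., 2013). Li, Nan, and Zhu (2015) instead fit all traits together, with a lasso penalty on each coefficient and an $L_2$ penalty on each gene-by-pathway block.

Guarantees for these methods require conditions on the design. For one response they are conditions on vectors, and they have been studied in detail (Bickel, Ritov, and Tsybakov, 2009; Stojnic, Parvaresh, and Hassibi, 2009; Cai, Zhang, and Zhou, 2022). For several responses, Lounici et al. (2011) and Li et al. (2015) impose restricted eigenvalue assumptions on cones of matrices. When the design is shared, it is natural to ask how much more the joint fit really needs. Restricted isometry passes from vectors to matrices without loss (Eldar and Mishali, 2009), but it is only a sufficient condition and so does not settle the question.

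The answer is known when the predictors are ungrouped. Some coefficient matrices are then recovered column by column but not jointly (van den Berg and Friedlander, 2010; see also Obozinski, Wainwright, and Jordan, 2011). However, if the lasso recovers every vector supported on a set of predictors, the $L_1/L_2$ penalty recovers every matrix supported on those rows. Foucart and Gribonval (2010) proved this for two responses, and Lai and Liu (2011) for any number. We know of no such comparison when both predictors and responses are grouped.

In this article, we show that the equivalence fails in that case and determine by how much. We use averaging over linear combinations of the responses, as in Lai and Liu (2011). The constant $(\pi/2)^{1/2}$ and its extremal configuration come from the "little" inequality of Grothendieck (1953); the finite-dimensional constants $K_m$ below appear in Briët, de Oliveira Filho, and Vallentin (2010). Bach (2008) used a related semidefinite relaxation for a selection condition of the univariate group lasso. A single average does not suffice for the sparse group lasso, because its two terms scale differently with the number of responses. Our main steps are a combination of two averages that handles every overlap pattern, and a construction showing that their two losses can occur in full at the same time.

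## 2. Multivariate Linear Model with Two-Sided Grouping

Let $Y=XB^*+W$, with $X\in\mathbb R^{n\times p}$ and $B^*\in\mathbb R^{p\times q}$. We write $|\cdot|_1$ and $\|\cdot\|_2$ for the entrywise $L_1$ and $L_2$ norms of a vector or matrix. Let $\mathcal A$ be a nonempty family of predictor groups with weights $a_g>0$, and $\mathcal H$ a nonempty family of response groups with weights $b_h>0$. Groups in either family may overlap in any way. With $B_{gh}$ the submatrix on rows $g$ and columns $h$, put

$$
\Omega(B)=\lambda|B|_1+\sum_{g\in\mathcal A}\sum_{h\in\mathcal H}a_gb_h\|B_{gh}\|_2,\qquad 
\hat B\in\arg\min_B\frac1{2n}\|Y-XB\|_2^2+\Omega(B). \tag{1}
$$

Here $\lambda\ge0$, and we assume every coefficient is penalized.

The three grouped models of Li et al. (2015) have this form with $a_g=|g|^{1/2}$. *Lasso+X* has one response group, containing all responses, with weight $\lambda_1q^{1/2}$. *Lasso+XY* has the pathways, with weights $\lambda_2|h|^{1/2}$. *Lasso+X+XY* has both.

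Fix a set $J$ of predictors, and let $\Delta_J$ be $\Delta$ with the rows outside $J$ set to zero. Following Jenatton, Audibert, and Bach (2011), define

$$
P(\Delta)=\Omega(\Delta_J),\qquad 
N(\Delta)=\lambda|\Delta_{J^c}|_1+\sum_{g:\,g\cap J=\emptyset}\sum_ha_gb_h\|\Delta_{gh}\|_2 .
$$

The *null space constant* $\theta$ is the least nonnegative number such that $P(\Delta)\le\theta N(\Delta)$ whenever $X\Delta=0$. It is infinite if no such number exists. We say that $B^*$ is *recovered* if it uniquely minimizes $\Omega(B)$ subject to $XB=XB^*$. The following standard fact explains the role of $\theta$.

**Lemma 1.** *If $\theta<1$, every $B^*$ supported on the rows $J$ is recovered. If $\theta>1$, some such $B^*$ is not.*

All proofs are in Section 7.

## 3. The Univariate Reduction and Its Properties

### 3.1. *The Sharp Constants*

For $v\in\mathbb R^p$, consider the univariate sparse group lasso penalty

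$$
\Omega_\tau(v)=\lambda|v|_1+\tau\sum_{g\in\mathcal A}a_g\|v_g\|_2 ,
$$

and define $P_\tau$, $N_\tau$ and $\theta_\tau$ from it as above. Let $\tau_-$ and $\tau_+$ be the minimum and maximum of $\omega(w)=\sum_hb_h\|w_h\|_2$ over $w\in\mathbb R^q$ with $|w|_1=1$. Put

$$
\theta_*=\max(\theta_{\tau_-},\theta_{\tau_+}).
$$

For *Lasso+X+XY* with pathways that partition the responses, $\tau_-=\lambda_1+\lambda_2$ and $\tau_+=\lambda_1q^{1/2}+\lambda_2\max|h|^{1/2}$, the maximum being over pathways. When $\lambda=0$, $\theta_*$ is the null space constant of the univariate group lasso.

Let $m=\min(\max_g|g|,\max_h|h|)$ be the largest possible rank of a block, and set

$$
K_m=\Big(\frac{\pi}{2m}\Big)^{1/2}E\chi_m=\Big(\frac\pi m\Big)^{1/2}\frac{\Gamma\{(m+1)/2\}}{\Gamma(m/2)} .
$$

Thus $K_1=1$, $K_2\approx1.111$, and $K_m$ increases to $(\pi/2)^{1/2}\approx1.253$.

**Theorem 1.** *For every design, every set $J$ and every penalty (1),*

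$$
\theta_*\le\theta\le(1+K_m)\,\theta_* .
$$

*If $\lambda=0$, then $\theta\le K_m\theta_*$. If $\lambda=0$ and at most two predictor groups meet $J$, then $\theta=\theta_*$.*

In particular, the joint method recovers every matrix supported on $J$ whenever

$$
\theta_*\le\{1+(\pi/2)^{1/2}\}^{-1}=0.4437\ldots .
$$

The response groups enter this condition only through the two numbers $\tau_\pm$. The case $\lambda=0$, $m=1$ gives the equivalence of Lai and Liu (2011). The next theorem shows that the margins are necessary.

**Theorem 2.** *Let $\epsilon>0$.*

*(i) There is an example with $\lambda>0$, $\theta>1$ and $\theta_*<\{1+(\pi/2)^{1/2}\}^{-1}+\epsilon$.*

*(ii) For each $m$, there is an example with $\lambda=0$, blocks of size $m\times m$, $\theta>1$ and $\theta_*<K_m^{-1}+\epsilon$.*

*Both examples have one response group and disjoint predictor groups of equal size and weight. The set $J$ is a union of groups, and $X_g^{\mathrm T}X_g=nI$ for every $g$.*

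Neither univariate problem can be omitted. The proof shows that each of $\theta_{\tau_-}$ and $\theta_{\tau_+}$ can exceed the other by a factor arbitrarily close to $q^{1/2}$.

Li et al. (2015) also allow groups that are arbitrary sets of entries, with arbitrary weights. Then $P$ is defined as before, and $N$ collects the terms that involve no row in $J$. For penalty (1), $\theta_*$ is exactly the null space constant over matrices $\Delta$ of rank one (Appendix A), so we take this as its general definition.

**Proposition 1.** *For an arbitrary group structure, $\theta_*\le\theta\le q^{1/2}\theta_*$. For each $q\ge2$, the factor $q^{1/2}$ is attained with nonoverlapping groups.*

Hence a bound free of $q$ is a benefit of forming the blocks from predictor groups and response groups.

### 3.2. *Oracle Inequalities*

The reduction extends to noisy data. We assume two compatibility conditions, both on vectors.

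**Assumption 1.** *There are $L>1+K_m$ and $\kappa_1,\kappa_2>0$ such that, for all $I\subseteq J$ and $v\in\mathbb R^p$,*

$$
\lambda|v_I|_1\le\frac{N_{\tau_-}(v)}{L}+\lambda|I|^{1/2}\frac{\|Xv\|_2}{\kappa_1n^{1/2}}, \tag{2}
$$

$$
\sum_ga_g\|v_{g\cap I}\|_2\le\frac{N_{\tau_+}(v)}{L\tau_+}+\Big(\sum_{g:\,g\cap I\ne\emptyset}a_g^2\Big)^{1/2}\frac{\|Xv\|_2}{\kappa_2n^{1/2}}. \tag{3}
$$

Such constants exist whenever $(1+K_m)\theta_*<1$; see Appendix C.

**Theorem 3.** *Let $B^*$ be supported on the rows $J$ and have $r$ nonzero entries. Suppose the columns of $X$ have norm $n^{1/2}$, column $k$ of $W$ is $N(0,\sigma_k^2I_n)$ with $\sigma_k\le\sigma$, and no response lies in more than $c$ response groups. Under Assumption 1, choose $\eta>0$ with*

$$
\delta=1-\eta-(1+\eta)(1+K_m)/L>0 .
$$

*If $\lambda\ge\sigma A\eta^{-1}\{\log(pq)/n\}^{1/2}$ for some $A>2^{1/2}$, then with probability at least $1-(pq)^{1-A^2/2}$,*

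$$
\frac1n\|X(\hat B-B^*)\|_2^2\le4\Lambda^2,\qquad \lambda|\hat B-B^*|_1\le\frac{4\Lambda^2}{\delta},
$$

*where*

$$
\Lambda=\frac{\lambda r^{1/2}}{\kappa_1}+\frac1{\kappa_2}\Big(\frac{\pi c}2\sum_{(g,h):\,B^*_{gh}\ne0}a_g^2b_h^2\Big)^{1/2}.
$$

These bounds have the form of the prediction and estimation bounds in Theorem 2 of Li et al. (2015). Their assumption ranges over all sets of $r$ entries and $s$ blocks, where $s$ counts the nonzero blocks. For disjoint blocks it fails on every design once $r>n$ and some $s$ blocks cover more than $n$ entries of a column. Assumption 1 involves neither $r$ nor $s$, although it does require the predictors in $J$ to be linearly independent.

## 4. The Averaged Penalty

The upper bounds come from comparing $\Omega$ with a sum of univariate penalties. Let $\gamma$ be a standard normal vector, $\gamma_h$ the same vector with its entries outside $h$ set to zero, and $e_k$ the $k$th coordinate vector. Define

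$$
\tilde\Omega(B)=\sum_{k=1}^q\Omega_{\tau_-}(Be_k)+\frac{(\pi/2)^{1/2}}{\tau_+}\sum_hb_h\,E\,\Omega_{\tau_+}(B\gamma_h). \tag{4}
$$

Define $\tilde P$ and $\tilde N$ by the same formula from $P_{\tau_\pm}$ and $N_{\tau_\pm}$. The first sum in (4) reproduces the lasso term. The second reproduces the group term, with $\|V\|_2$ replaced by the norm

$$
\nu(V)=(\pi/2)^{1/2}E\|V\gamma\|_2 .
$$

Each sum also creates a cross term, which the choice of $\tau_\pm$ controls.

**Proposition 2.** *(i) For $F=\Omega$, $P$ or $N$, we have $F\le\tilde F\le(1+K_m)F$.*

*(ii) Fix $d$ and $q$. Consider penalties $\sum_g\nu'(B_g)$, where $\nu'$ is a norm on $d\times q$ matrices that equals $\|\cdot\|_2$ on matrices of rank one. Then $\nu'=\nu$ is the only choice with $\theta=\theta_*$ for all designs with disjoint predictor groups of size $d$ and all unions $J$ of these groups.*

The convex penalty $\tilde\Omega$ needs no margin. If both univariate problems recover every vector on $J$, then $B^*$ minimizes each term of (4) subject to $XB=XB^*$, and it minimizes the first sum uniquely.

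## 5. Examples

### 5.1. *Two Responses and Three Important Blocks*

Let $p=n\ge16$ be even and $q=2$. Split an orthogonal matrix into $n\times2$ blocks $U_1,\ldots,U_{n/2}$. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, with no zero coordinate. Put $f=2^{-1/2}(1,1)^{\mathrm T}$, $\rho=0.48$, $\varepsilon=n^{-1/4}$ and $\zeta=(1-3\rho^2/2-\varepsilon^2)^{1/2}$. The predictor groups are the pairs of columns

$$
X_i=n^{1/2}U_i\quad(i\ne4,5),\qquad 
X_4,X_5=n^{1/2}\Big(\rho\sum_{i=1}^3U_ifu_i^{\mathrm T}+\varepsilon U_5\pm\zeta U_4\Big).
$$

Each satisfies $X_i^{\mathrm T}X_i=nI$. Let $B_i^*=\rho fu_i^{\mathrm T}$ for $i\le3$ and $B_i^*=0$ otherwise, and let $W$ have independent $N(0,1)$ entries. The grouping is exactly right: each block of $B^*$ is either zero or has no zero entry.

**Proposition 3.** *There are $c_0,C_0>0$ such that, with probability tending to one:*

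*(i) separate group lassos with tuning parameter $100(\log n/n)^{1/2}$ give $n^{-1}\|X(\hat B-B^*)\|_2^2\le C_0\log n/n$;*

*(ii) simultaneously for all $\lambda,b\ge0$, the joint fit with penalty $\lambda|B|_1+b\sum_i\|B_i\|_2$ gives $n^{-1}\|X(\hat B-B^*)\|_2^2\ge c_0n^{-1/2}$.*

Part (ii) covers any data-driven tuning, including cross-validation. The use of a nearly null direction to force a slow rate follows the lasso examples of Dalalyan, Hebiri, and Lederer (2017) and Zhang, Wainwright, and Jordan (2017).

With $\varepsilon=0$ and $\lambda=0$, the example has $\theta_*=0.96$ and $\theta>1.018$. By Theorem 1, such a gap is impossible with smaller blocks or fewer important groups. Reading the two responses as real and imaginary parts also shows that the real and complex null space properties differ for the group lasso.

### 5.2. *Gaussian Designs*

The gap also occurs for random designs. Let $X$ have independent $N(0,1)$ entries. Let $J$ consist of $s$ singleton groups, and let the other predictors form $G$ groups of size $d$. Take $\lambda=0$, $a_g=|g|^{1/2}$, and one response group of fixed size $q\ge3$.

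**Proposition 4.** *Suppose $s,d\to\infty$, $\log G=o(d)$, $Gd/n\to\infty$ and $n/s\to\alpha$, where*

$$
2+2(2/\pi)^{1/2}<\alpha<\{1+(2/\pi)^{1/2}K_q\}^2 .
$$

*Then $\theta_*<1<\theta$ with probability tending to one.*

The interval contains $(3.60,3.69)$ for $q=3$, and its upper end tends to $4$ as $q$ grows. The matrix that is not recovered may depend on $X$.

## 6. Discussion

For blocks built from genes and pathways, the design requirement of the joint fit is that of two univariate fits, up to a sharp constant. This comparison takes the worst case over coefficient matrices on a given set of predictors. It does not contradict the gains from joint fitting for typical coefficients or from pooling noise.

We have shown that $1+(\pi/2)^{1/2}$ is optimal over all block sizes. For a fixed block size, we have found the optimal constant only when $\lambda=0$. The fixed-size constant with a lasso term, and the practical behavior of $\tilde\Omega$, remain to be studied.

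## 7. Supplementary Materials

### Appendix A. *Upper Bounds*

**Proof of Lemma 1.** Deleting the rows outside $J$ from the blocks that meet $J$ gives

$$
\Omega(B^*+\Delta)\ge\Omega(B^*+\Delta_J)+N(\Delta)\ge\Omega(B^*)-P(\Delta)+N(\Delta).
$$

Let $\theta<1$, $X\Delta=0$ and $\Delta\ne0$. If $N(\Delta)>0$, the right side exceeds $\Omega(B^*)$. Otherwise $P(\Delta)=0$, so $\Delta_J=0$. Then $\Omega(B^*+\Delta)>\Omega(B^*)$, because $\Omega$ is strictly increasing in the absolute value of each entry.

If $\theta>1$, take $\Delta$ with $X\Delta=0$ and $P(\Delta)>N(\Delta)$. Let $B^*$ be $-\Delta_J$, with each zero entry in the rows $J$ replaced by $t>0$. The directional derivative of $\Omega$ at $B^*$ along $\Delta$ is

$$
N(\Delta)-\lambda|\Delta_J|_1-\sum_{g:\,g\cap J\ne\emptyset}\sum_ha_gb_h\frac{\|(\Delta_J)_{gh}\|_2^2}{\|B^*_{gh}\|_2}.
$$

It tends to $N(\Delta)-P(\Delta)<0$ as $t\to0$. ∎

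**Lemma A1.** *If $V$ has rank at most $m$, then $\|V\|_2\le\nu(V)=\nu(V^{\mathrm T})\le K_m\|V\|_2$.*

*Proof.* Let $\|V\|_2=1$, with squared singular values $t_1,\ldots,t_m$. Then $\nu(V)=\nu(V^{\mathrm T})=(\pi/2)^{1/2}E(\sum_it_i\gamma_i^2)^{1/2}$. This function of $t$ is concave and symmetric on the simplex. Its minimum, at a vertex, is $1$. Its maximum, at the center, is $K_m$. ∎

**Proof of Proposition 2(i).** Each of $\Omega$, $P$, $N$ has the form $F=F'+F''$, where

$$
F'(\Delta)=\lambda|\Delta_I|_1,\qquad F''(\Delta)=\sum_{g,h}a_gb_h\|\Delta_{gh}\|_2 .
$$

Here $I$ is a set of rows, and $g$ runs over some predictor groups or their intersections with $J$. Expanding (4) gives

$$
\tilde F(\Delta)=F'(\Delta)+\sum_{g,h}a_gb_h\nu(\Delta_{gh})+\sum_ga_g\,\tau_-\sum_k\|(\Delta e_k)_g\|_2+\frac\lambda{\tau_+}\sum_{j\in I}\omega(\Delta_{j\cdot}).
$$

By Lemma A1, the second term lies between $F''$ and $K_mF''$. For the third, fix $g$ and put $w_k=\|(\Delta e_k)_g\|_2$. Then $\tau_-|w|_1\le\omega(w)=\sum_hb_h\|\Delta_{gh}\|_2$, so the third term is at most $F''$. The fourth is at most $F'$, since $\omega\le\tau_+|\cdot|_1$. Therefore

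$$
F\le\tilde F\le2F'+(1+K_m)F''\le(1+K_m)F.\qquad∎
$$

**Proof of Theorem 1.** If $|w|_1=1$, then $P(vw^{\mathrm T})=P_{\omega(w)}(v)$ and $N(vw^{\mathrm T})=N_{\omega(w)}(v)$. Both are affine in $\omega(w)\in[\tau_-,\tau_+]$, and both endpoints are attained. Thus $\theta_*$ is the null space constant over rank-one matrices, and $\theta_*\le\theta$.

Let $\theta_*<\infty$ and $X\Delta=0$. All the vectors $\Delta e_k$ and $\Delta\gamma_h$ lie in the null space of $X$, so

$$
P(\Delta)\le\tilde P(\Delta)\le\theta_*\tilde N(\Delta)\le(1+K_m)\theta_*N(\Delta).
$$

If $\lambda=0$, we may use $\tau=1$, and Lemma A1 gives

$$
P(\Delta)\le(\pi/2)^{1/2}\sum_hb_hEP_1(\Delta\gamma_h)\le\theta_*(\pi/2)^{1/2}\sum_hb_hEN_1(\Delta\gamma_h)\le K_m\theta_*N(\Delta).
$$

For the last claim we use the decomposition argument of Sturm and Zhang (2003). By summing over $h$, it suffices to treat one response group of weight one. Write $P(\Delta)=\|V_1\|_2+\|V_2\|_2$, where $V_1,V_2$ are the weighted blocks of $\Delta_J$, possibly zero. The symmetric matrix

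$$
\|V_2\|_2^2V_1^{\mathrm T}V_1-\|V_1\|_2^2V_2^{\mathrm T}V_2
$$

has trace zero, so it has zero diagonal in some orthonormal basis $(o_k)$. The vectors $(\|V_1o_k\|_2)_k$ and $(\|V_2o_k\|_2)_k$ are then proportional. Minkowski's inequality is thus an equality for $P$, and

$$
P(\Delta)=\Big\{\sum_kP_1(\Delta o_k)^2\Big\}^{1/2}\le\theta_*\Big\{\sum_kN_1(\Delta o_k)^2\Big\}^{1/2}\le\theta_*N(\Delta).\qquad∎
$$

### Appendix B. *Sharpness*

**Lemma B1.** *For every $\ell\ge1$ and $0<\epsilon<1$, there are finitely many $z_i\in\mathbb R^\ell$ such that every matrix $V$ with $\ell$ rows satisfies*

$$
(1-\epsilon)\nu(V)\le\sum_i\|V^{\mathrm T}z_i\|_2\le\nu(V).
$$

*In particular, $(1-\epsilon)\|y\|_2\le\sum_i|z_i^{\mathrm T}y|\le\|y\|_2$ for all $y$, and $\sum_i\|z_i\|_2\ge(1-\epsilon)K_\ell\ell^{1/2}$.*

*Proof.* Choose a finite partition $(C_i)$ of $\mathbb R^\ell$ such that the conditional mean $\bar\gamma$ of $\gamma$ given its cell satisfies $(\pi/2)^{1/2}E\|\gamma-\bar\gamma\|_2\le\epsilon$. Put $z_i=(\pi/2)^{1/2}E\{\gamma1(\gamma\in C_i)\}$. Then $\sum_i\|V^{\mathrm T}z_i\|_2=(\pi/2)^{1/2}E\|V^{\mathrm T}\bar\gamma\|_2$. This is at most $\nu(V)$ by Jensen's inequality, and at least $\nu(V)-\epsilon\|V\|_2\ge(1-\epsilon)\nu(V)$. For the last claims take $V=y$ and $V=I_\ell$. ∎

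We next prescribe the null space. Take any $d\times q$ matrices $D_i$, each labeled *active* or *inactive*, and stack them into $D$. Let $Z$ be one half of the orthogonal projector onto the orthogonal complement of the range of $D$, with column blocks $Z_i$. Let $C$ be block diagonal with the invertible blocks $(I-Z_i^{\mathrm T}Z_i)^{1/2}$. The design

$$
X=n^{1/2}\begin{pmatrix}Z&Z\\C&-C\end{pmatrix}
$$

has two groups for each $i$, each with Gram matrix $nI$. Its null space is $\{(Dx,Dx):x\in\mathbb R^q\}$.

Let $J$ consist of both copies of the active groups. Use one response group and unit weights, so that $\tau_-=q^{-1/2}$ and $\tau_+=1$. Then $\theta_\tau$ is the supremum over $x$ of the ratio of active to inactive penalty on $Dx$. Also $\theta$ is at least the corresponding ratio on $D$. Multiplying the active $D_i$ by a constant multiplies all these ratios by that constant.

**Proof of Theorem 2.** By this rescaling, it suffices to make the ratio of a lower bound on $\theta$ to an upper bound on $\theta_*$ approach $K_m$ in (ii) and $1+(\pi/2)^{1/2}$ in (i). Call a matrix $V$, padded with zero rows to height $d$, the *short block* of $V$.

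For (ii), take $d=q=\ell=m$. Let the active blocks be the short blocks of the rows $z_i^{\mathrm T}$, and let $I_m$ be the only inactive block. Lemma B1 gives $\theta_*\le1$ and $\theta\ge(1-\epsilon)K_m$.

For (i), take $q=\ell^2$ and $\lambda=d^{-1/4}$, so that $\tau_-=1/\ell$. For $u\in\mathbb R^q$, call $d^{-3/4}\mathbf 1_du^{\mathrm T}$ the *long block* of $u$. The two kinds of block have these penalties:

| Block $D_i$ | Univariate penalty on $D_ix$ | Joint penalty on $D_i$ |
|---|---|---|
| Short | $\tau\Vert Vx\Vert_2+d^{-1/4}\lvert Vx\rvert_1$ | $\Vert V\Vert_2+d^{-1/4}\lvert V\rvert_1$ |
| Long | $(1+\tau d^{-1/4})\lvert u^{\mathrm T}x\rvert$ | $\lvert u\rvert_1+d^{-1/4}\Vert u\Vert_2$ |

Divide $x\in\mathbb R^q$ into $\ell$ segments $x_{(1)},\ldots,x_{(\ell)}$ of length $\ell$. Use four families:

1. active long blocks of $u=2^{-q}\xi/\ell$, for all $\xi\in\{-1,1\}^q$;
2. active short blocks of the rows representing $x\mapsto\ell^{-1/2}z_i^{\mathrm T}x_{(j)}$, for all $i$ and $j$;
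3. the inactive short block of $I_q$;
4. inactive long blocks of $u=\ell^{-3/2}e_k$, for $k=1,\ldots,q$.

Let $d\to\infty$ with these finite families fixed. The terms containing $d^{-1/4}$ vanish uniformly on $\|x\|_2=1$, where the inactive penalty stays at least $1/\ell$. So we may compute all ratios in the limit.

The limiting inactive penalty on $Dx$ is $\tau\|x\|_2+\ell^{-3/2}|x|_1$. With $\xi$ uniform on $\{-1,1\}^q$, the limiting active penalty is at most

$$
\ell^{-1}E|\xi^{\mathrm T}x|+\tau\ell^{-1/2}\sum_j\|x_{(j)}\|_2\le\ell^{-1}\|x\|_2+\tau\min\big(\|x\|_2,\ \ell^{-1/2}|x|_1\big).
$$

At $\tau=1/\ell$, the second entry of the minimum bounds the ratio by $1$. At $\tau=1$, the first entry bounds it by $1+1/\ell$.

The limiting joint penalties of the four families are $\ell$, at least $(1-\epsilon)K_\ell\ell$, $\ell$, and $\ell^{1/2}$, respectively. Hence

$$
\limsup_{d\to\infty}\theta_*\le1+\frac1\ell,\qquad 
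\liminf_{d\to\infty}\theta\ge\frac{1+(1-\epsilon)K_\ell}{1+\ell^{-1/2}}.
$$

Letting $\ell\to\infty$ and $\epsilon\to0$ proves (i).

For the remark after the theorem, use only the long block of $e_1$ and the short block of $e_1^{\mathrm T}$. Then $\theta_\tau$ tends to $1/\tau$ or to $\tau$, according to which block is active. ∎

**Proof of Proposition 2(ii).** For $\nu$, averaging $P_1(\Delta\gamma)\le\theta_*N_1(\Delta\gamma)$ gives $\theta\le\theta_*$, and rank-one matrices give the reverse inequality.

Suppose $\nu'$ has the stated property. Fix $V\ne0$ and apply Lemma B1 with $\ell=d$. Make the short blocks of $z_i^{\mathrm T}V$ active and $V$ inactive. Then $\theta=\theta_*\le1$, so

$$
(1-\epsilon)\nu(V)\le\sum_i\|V^{\mathrm T}z_i\|_2\le\nu'(V).
$$

Exchanging the labels gives $\theta=\theta_*\le(1-\epsilon)^{-1}$, so $\nu'(V)\le(1-\epsilon)^{-1}\nu(V)$. Let $\epsilon\to0$. ∎

**Proof of Proposition 1.** If $X\Delta=0$, the triangle inequality and the Cauchy–Schwarz inequality within each group give

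$$
P(\Delta)\le\sum_kP(\Delta e_ke_k^{\mathrm T})\le\theta_*\sum_kN(\Delta e_ke_k^{\mathrm T})\le q^{1/2}\theta_*N(\Delta).
$$

For sharpness, let $X=q^{1/2}(I_q,-I_q)$, $J=\{1,\ldots,q\}$ and $\lambda=0$. Each row in $J$ is a group of weight one. In the lower $q\times q$ square, the diagonal is a group of weight one, and the remaining entries form a group of weight $2q$.

A rank-one null matrix consists of two copies of some $xw^{\mathrm T}$. Let $O$ be its off-diagonal part in one copy, and let $k$ maximize $|x_kw_k|$. For $j\ne k$,

$$
|x_jw_j|\le|x_jw_kx_kw_j|^{1/2}\le(|x_jw_k|+|x_kw_j|)/2 .
$$

Therefore $P\le|xw^{\mathrm T}|_1\le|x_kw_k|+\tfrac32|O|_1\le N$, so $\theta_*\le1$. Two copies of $I_q$ give $P=q$ and $N=q^{1/2}$. ∎

### Appendix C. *Oracle Inequalities*

We first check the remark after Assumption 1. Choose $L>1+K_m$ with $L\theta_*\le1$. Write $v=v'+v''$, with $v'$ in the null space of $X$ and $v''$ orthogonal to it. For $\tau=\tau_\pm$,

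$$
P_\tau(v)\le N_\tau(v)/L+N_\tau(v'')/L+P_\tau(v'').
$$

The last two terms are at most a constant times $\|Xv\|_2$. This gives (2) and (3) for small enough $\kappa_1,\kappa_2$.

**Proof of Theorem 3.** Put $\Delta=\hat B-B^*$ and $\varphi=n^{-1/2}\|X\Delta\|_2$. Let $I_k$ be the support of column $k$ of $B^*$, and $I_h=\bigcup_{k\in h}I_k$. Then $B^*_{gh}\ne0$ exactly when $g$ meets $I_h$. Define

$$
Q=\lambda\sum_k|(\Delta e_k)_{I_k}|_1+\sum_{g,h}a_gb_h\|\Delta_{g\cap I_h,\,h}\|_2,\qquad 
R=N(\Delta)+\lambda\sum_k|(\Delta e_k)_{J\setminus I_k}|_1 .
$$

We have $\lambda|\Delta|_1\le Q+R$. The triangle inequality, applied term by term, gives $\Omega(B^*)-\Omega(\hat B)\le Q-R$.

Apply (2) to $v=\Delta e_k$, $I=I_k$, and sum over $k$. Apply (3) to $v=\Delta\gamma_h$, $I=I_h$, multiply by $(\pi/2)^{1/2}b_h$, take expectations, and sum over $h$. By Lemma A1 the left sides total at least $Q$. Since $\sum_h(E\|X\Delta\gamma_h\|_2)^2\le c\|X\Delta\|_2^2$, the Cauchy–Schwarz inequality and Proposition 2(i) give

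$$
Q\le\tilde N(\Delta)/L+\Lambda\varphi\le(1+K_m)R/L+\Lambda\varphi. \tag{5}
$$

By a union bound, with the stated probability all entries of $X^{\mathrm T}W/n$ are at most $\eta\lambda$ in absolute value. Since $X^{\mathrm T}(Y-X\hat B)/n$ is a subgradient of $\Omega$ at $\hat B$, on this event

$$
\varphi^2\le n^{-1}\langle W,X\Delta\rangle+\Omega(B^*)-\Omega(\hat B)\le(1+\eta)Q-(1-\eta)R\le2\Lambda\varphi-\delta R .
$$

Thus $\varphi\le2\Lambda$ and $\delta R\le\Lambda^2$. By (5), $\lambda|\Delta|_1\le2R+2\Lambda^2\le4\Lambda^2/\delta$. ∎

### Appendix D. *The Examples*

**Proof of Proposition 3.** For $v\in\mathbb R^p$ with blocks $v_i$, put $x=v_4+v_5$. Then

$$
n^{-1}\|Xv\|_2^2=\sum_{i\le3}\|v_i+\rho fu_i^{\mathrm T}x\|_2^2+\varepsilon^2\|x\|_2^2+\zeta^2\|v_4-v_5\|_2^2+\sum_{i\ge6}\|v_i\|_2^2. \tag{6}
$$

(i) The longest of the vectors $\pm u_1\pm u_2\pm u_3$ has length $2$, so $\sum_i|u_i^{\mathrm T}x|\le2\|x\|_2$. With $\varphi=n^{-1/2}\|Xv\|_2$, (6) gives $P_1(v)\le0.96N_1(v)+3^{1/2}\varphi$.

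Let $\mu=100(\log n/n)^{1/2}$. The $\chi^2_2$ tail shows that $\|X_i^{\mathrm T}We_k\|_2/n\le0.02\mu$ for all $i,k$, with probability at least $1-1/n$. For the error $v$ of either separate fit, the subgradient inequality then gives

$$
\varphi^2\le\mu\{1.02P_1(v)-0.98N_1(v)\}\le1.02\cdot3^{1/2}\mu\varphi .
$$

Hence $\varphi^2\le4\mu^2$.

(ii) Put $t=\lambda+b$. Both the objective and the prediction error separate between the first five groups and the rest.

If $t\le n^{-1/2}$, each entry of $\hat B_i$, $i\ge6$, is within $t$ of the corresponding entry of $n^{-1/2}U_i^{\mathrm T}W$. The prediction error is then at least $n^{-1}\sum(|\gamma_j|-1)_+^2$, summed over $2n-20$ independent standard normal variables. This does not depend on the tuning and converges in probability to a positive constant.

If $t>n^{-1/2}=\varepsilon^2$, restrict all matrices and penalties to the first five groups. Put $\Delta=\hat B-B^*$ and $\varphi=n^{-1/2}\|X\Delta\|_2$. Let $B'_4=B'_5=I_2/2$, with the other blocks zero. Then $X(B'-B^*)=n^{1/2}\varepsilon U_5$, and

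$$
\Omega(B^*)-\Omega(B')\ge\lambda(1.44\cdot2^{1/2}-2)+b(1.44-2^{1/2})\ge0.02t .
$$

By (6), $\Omega(\Delta)\le C_1t\varphi/\varepsilon$ for an absolute constant $C_1$.

Fix a small $c_1>0$, and let $\Pi$ project onto the span of $U_1,\ldots,U_5$. Since $\|\Pi W\|_2^2$ is $\chi^2_{20}$, we have $n^{-1/2}\|\Pi W\|_2\le c_1\varepsilon$ with probability tending to one. On this event, $\varphi\le c_1\varepsilon$ would imply

$$
(0.02-C_1c_1)t\le\Omega(\hat B)-\Omega(B')\le n^{-1}\langle W-X\Delta,X(\hat B-B')\rangle\le2c_1(c_1+2^{1/2})\varepsilon^2 .
$$

For small enough $c_1$ this contradicts $t>\varepsilon^2$. Hence $\varphi^2>c_1^2n^{-1/2}$. ∎

When $\varepsilon=0$, (6) shows that the null vectors have $v_4=v_5=x/2$, $v_i=-\rho fu_i^{\mathrm T}x$ for $i\le3$, and all other blocks zero. For $\lambda=0$ this gives $\theta_*=2\rho$, while $B'-B^*$ gives $\theta\ge3\rho/2^{1/2}>1.018$.

**Proof of Proposition 4.** We use the inequality of Gordon (1988) in its standard tail form. Let $T$ be a closed subset of the unit sphere and $w(T)=E\max_{v\in T}\gamma^{\mathrm T}v$. Then, with probability at least $1-e^{-t^2/2}$,

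$$
\min_{v\in T}\|Xv\|_2\ge(n-1)^{1/2}-w(T)-t. \tag{7}
$$

Take $T=\{v:\|v\|_2=1,\ N_1(v)\le L|v_J|_1\}$ with $L>1$. Let $M$ be the maximum of $d^{-1/2}\|\gamma_g\|_2$ over the $G$ large groups. Gaussian concentration and $\log G=o(d)$ give $EM^2\le1+o(1)$. For $v\in T$, we have $\gamma^{\mathrm T}v\le\sum_{j\in J}(|\gamma_j|+LM)|v_j|$. Therefore

$$
w(T)^2\le s\{1+2L(2/\pi)^{1/2}+L^2+o(1)\}.
$$

For $L$ close to one, the lower bound on $\alpha$ and (7) show that $T$ contains no null vector, with probability tending to one. Then $\theta_*\le1/L<1$.

For the joint problem, let the columns of $\Delta_J$ be the right singular vectors of $X_J$ for its $q$ smallest singular values. Put $\Delta_{J^c}=-X_{J^c}^{+}X_J\Delta_J$, with $+$ the pseudoinverse, so that $X\Delta=0$.

The span of $\Delta_J$ is uniformly distributed. Its row norms therefore have the law of those of $H(H^{\mathrm T}H)^{-1/2}$, where $H$ is an $s\times q$ standard normal matrix. By the law of large numbers, with $b_h=1$,

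$$
P(\Delta)=\{1+o_P(1)\}s^{1/2}E\chi_q .
$$

The empirical distribution of the singular values of $s^{-1/2}X_J$ converges to a law with support $[\alpha^{1/2}-1,\alpha^{1/2}+1]$ (Marchenko and Pastur, 1967). So $\|X_J\Delta_J\|_2\le(qs)^{1/2}\{\alpha^{1/2}-1+o_P(1)\}$. By (7) applied to $X_{J^c}^{\mathrm T}$, the least singular value of $X_{J^c}$ is at least $\{1-o_P(1)\}(Gd)^{1/2}$. Consequently

$$
N(\Delta)\le(Gd)^{1/2}\|\Delta_{J^c}\|_2\le(qs)^{1/2}\{\alpha^{1/2}-1+o_P(1)\}.
$$

It follows that $\theta\ge(2/\pi)^{1/2}K_q/(\alpha^{1/2}-1)-o_P(1)$. The constant exceeds one by the upper bound on $\alpha$. ∎
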